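# Finding second-order points of stabilizable discrete-time optimal control problems in time nearly linear in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iteration of a standard trust region method for a discrete-time optimal control (DTOC) problem visits all $N$ stages, and the known bounds on the number of iterations also grow like $N$. We give a deterministic method whose total work is nearly linear in $N$. We assume nonnegative stage costs, stage functions with bounded first and second derivatives and Lipschitz second derivatives, and a uniformly surjective Jacobian of the dynamics. The last condition holds for uniformly stabilizable systems. No convexity is assumed. From a starting point with cost and infeasibility $O(N)$, the method satisfies the first order conditions within $\varepsilon$ at every stage, and the second order condition within $\sqrt\varepsilon$, after $O(N\varepsilon^{-3/2}\,\mathrm{polylog}(N/\varepsilon))$ evaluations of single stages. For fixed stage dimensions, the number of exact arithmetic operations has the same order. When the stage dimensions are unrestricted, the evaluation bound is optimal among deterministic methods up to the logarithmic factor, and deterministic methods that always evaluate all stages need $\Omega(N^2\varepsilon^{-3/2})$ evaluations.

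**Key words.** discrete-time optimal control, trust region method, worst-case complexity, negative curvature, exact penalty function.

## 1 Introduction

In reservoir operation, trajectory planning and many other control applications, each stage has few variables but the number of stages is large. The dependence of the work on the horizon then decides which problems can be solved. We consider

$$
\text{(P)}\qquad
\begin{array}{l}
\min\ F:=\sum_{i=1}^{N-1}L_i(y_i,x_i)+L_N(y_N)\\
y_{i+1}=T_i(y_i,x_i),\quad i=1,\dots,N-1,\qquad y_1=\bar y_1,
\end{array}
$$

with $N\ge2$, states $y_i\in R^{n_y}$ and controls $x_i\in R^{n_x}$. Eliminating the states gives the reduced objective $f(x)$.

Pantoja [17] computes a Newton step for $f$ in $O(N)$ operations. Liao [12] uses this procedure to solve the trust region subproblem, including the hard case. His main convergence result [12, Theorem 3.1] gives $\liminf\|\nabla f(x^k)\|=0$, with a full limit when $f$ is convex. If the iterates converge, the limiting Hessian is positive semidefinite, and the rate is quadratic when it is positive definite. The total work is not bounded.

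Cubic regularization [15] and modern trust region methods [5] find a point with gradient norm at most $\varepsilon$ and curvature at least $-\sqrt\varepsilon$ in $O((f(x^0)-\inf f)\varepsilon^{-3/2})$ iterations when the Hessian is Lipschitz. See [1] for manifolds and [20] for recent work on trust regions. In (P), however, $f(x^0)-\inf f$ is normally of order $N$. These results therefore give work of order $N^2\varepsilon^{-3/2}$, even when the Lipschitz constant is independent of $N$.

Greedy block methods have cheaper iterations, but the bound in [4] for stationarity in all variables has order $\varepsilon^{-2}$. Dynamic programming on a grid is linear in $N$ but exponential in the stage dimension. The global rates in [18] rely on gradient dominance, and the rate in [14] that is uniform over the stages is local.

Our purpose is to remove one factor of $N$ while keeping the exponent $3/2$. Section 2 develops a method for sums of functions coupled along a chain. Each term has its own trust region and is reevaluated only when its own variables have moved. Section 3 applies this method to (P), proves the main result, Theorem 3.2, and gives a lower bound. Section 4 discusses the limitations.

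Several ingredients are known. Separate trust regions for separate terms appear in [3], recursive trust regions in [10], incremental majorization in [13], and selective relinearization in [11]. Elimination over subintervals of the horizon is used in parallel Riccati methods [21, 22], and implicit representation of an iterate on an elimination tree is used for linear programming in [7]. The choice between a regularized Newton step and a negative curvature step is as in [5]. Our merit function is a localized form of Fletcher's penalty function [8], whose second order properties are studied in [9]. To our knowledge, the new ingredients are a proximal term at every node of the tree, which pays for all the bookkeeping, and a final correction that recovers stationarity at every stage.

We end this section with notation and assumptions. Put $w_i=(x_i,y_{i+1})$ and $w=(w_1,\dots,w_{N-1})$, and define

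$$
c_i(w)=T_i(y_i,x_i)-y_{i+1},\qquad J=\frac{\partial c}{\partial w},\qquad \mathcal L(w,\lambda)=F(w)+\lambda^Tc(w).
$$

Derivatives of $\mathcal L$ are taken in $w$. We write $\|\cdot\|$ for Euclidean and induced operator norms. For a vector divided into stages, $\|v\|_\infty=\max_i\|v_i\|$, and the same symbol denotes the induced matrix norm.

**(A1)** All $L_i$ are nonnegative. The first and second derivatives of all $L_i$ and $T_i$ have norm at most $M$ everywhere, and the second derivatives are $M$-Lipschitz.

**(A2)** There is $\sigma>0$ such that $\|J(w)^T\lambda\|\ge\sigma\|\lambda\|$ for all $w$ and $\lambda$.

Under (A1), condition (A2) always holds for some $\sigma$, since $\partial c/\partial y$ is block triangular with diagonal blocks $-I$. What matters is whether $\sigma$ depends on $N$. It does not if the linearized dynamics are uniformly stabilizable. Indeed, suppose that for each $w$ there are feedback matrices of norm at most $\kappa_0$ for which every product of $l\ge0$ consecutive closed-loop matrices has norm at most $\kappa_0\alpha^l$, with $\alpha<1$. This feedback gives a right inverse of $J$ of norm at most $(1+\kappa_0)\kappa_0/(1-\alpha)$. The open-loop system may be unstable.

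We call $(w,\lambda)$ an *$\varepsilon$-solution* if

$$
\|c(w)\|_\infty\le\varepsilon,\qquad \|\nabla\mathcal L(w,\lambda)\|_\infty\le\varepsilon,\qquad
d^T\nabla^2\mathcal L(w,\lambda)d\ge-\sqrt\varepsilon\,\|d\|^2\ \text{ if }J(w)d=0. \tag{1}
$$

A *stage evaluation* returns $L_i$, $T_i$ and their first two derivatives for one $i$ at one point. Operations are exact real arithmetic operations, comparisons and square roots. The constants $M$ and $\sigma$ are known to the algorithm.

## 2 Solving the trust region subproblems along a chain

In this section we consider

$$
\text{(C)}\qquad \min\ \Psi(u):=\sum_{i=1}^m\Psi_i(u_{i-1},u_i),\qquad u_j\in R^p,\quad u_0=u_m=0,
$$

where $m=2^h$, $h\ge1$, and $\Psi$ is bounded below. Fix $R>0$ and $\mu>0$. We assume that for each $i$ and each center $a\in R^{2p}$ we can construct a *model* of $\Psi_i$, that is, a quadratic function $\phi$ with

$$
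\phi(a)=\Psi_i(a),\qquad \phi(b)\ge\Psi_i(b)\quad\text{for }\|b-a\|\le R. \tag{2}
$$

Models need not be convex. Set

$$
r=\frac{R}{5h^2},\qquad \nu=\frac{\mu}{4h},\qquad \delta=\frac{\nu r^2}{2}=\frac{\mu R^2}{200h^5}.
$$

Repeated bisection of $[0,m]$ gives a binary tree of intervals, which we call nodes. The leaf $[i-1,i]$ is denoted by $i$ and has height zero. An inner node $V$ has halves $V'$ and $V''$. For a sequence $u$, let $b_V(u)\in R^{2p}$ be its pair of values at the ends of $V$.

Each node stores a center $a_V\in R^{2p}$, a quadratic function $q_V$, a symmetric matrix $A_V$ and a positive definite matrix $G_V$. We write $\|e\|_V=(e^TG_Ve)^{1/2}$ and call $\|b-a_V\|_V$ the *gap* of $V$ at $b$. To *set leaf $i$ at $b$* means to construct a model $\phi_i$ with center $b$ and to put

$$
a_i=b,\qquad q_i(\cdot)=\phi_i(\cdot)+\frac\nu2\|\cdot-b\|^2,\qquad A_i=\nabla^2\phi_i+\mu I,\qquad G_i=I.
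$$

For an inner node with end values $b=(b',b'')$ and midpoint value $z$, define

$$
S_V(b,z)=q_{V'}(b',z)+q_{V''}(z,b'').
$$

Adding the quadratic forms of $A_{V'}$ and $A_{V''}$ in the same way gives a matrix $\hat A$ in the variables $(b,z)$. Similarly, $G_{V'}$ and $G_{V''}$ give a positive definite matrix $\hat G$. Let $C_V$ and $B_V$ be the $zz$ and $zb$ blocks of $\hat A$, and let $D_V$ be the $zz$ block of $\hat G$.

The following two procedures call each other.

**Algorithm 1**

*Procedure* update$(V,b)$. If $V$ is a leaf, set it at $b$. Otherwise call relax$(V,b,z_V+K_V(b-a_V))$, where $z_V$ and $K_V$ are stored in step (iv) below.

*Procedure* relax$(V,b,z)$. Repeatedly perform the first applicable step.

(i). If $V'$ has gap at least $r$ at $(b',z)$, or $V''$ has gap at least $r$ at $(z,b'')$, update one such half at that point.

(ii). If $C_V-\frac\mu2D_V$ is not positive definite, find $\xi$ with
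$$\xi^TD_V\xi=r^2,\qquad \xi^TC_V\xi\le\mu r^2/2,\qquad \xi^T\nabla_zS_V(b,z)\le0,$$
and replace $z$ by $z+\xi$.

(iii). If $\xi=-C_V^{-1}\nabla_zS_V(b,z)$ satisfies $\xi^TD_V\xi\ge r^2$, shorten $\xi$ so that equality holds, and replace $z$ by $z+\xi$.

(iv). Store $a_V=b$, $z_V=z$ and $K_V=-C_V^{-1}B_V$. With $\Xi e=(e,K_Ve)$, store
$$
A_V=\Xi^T\hat A\,\Xi,\quad G_V=\Xi^T\hat G\,\Xi,\quad
q_V(a_V+e)=S_V(a_V+e,z_V+K_Ve)+\frac\nu2\|e\|_V^2, \tag{3}
$$
and return.

An attempted Cholesky factorization supplies the direction in (ii). This $p\times p$ calculation is the only treatment of negative curvature that we need.

An inner node is *closed* from the time it executes (iv) until its next update. Leaves count as closed. After initialization a node is changed only by its parent, so nothing below a closed node changes.

For a closed node $V$ and end values $b$, assign the value $z_V+K_V(b-a_V)$ to the midpoint and continue recursively in the halves. This defines a sequence $X_V(b)$ on $V$. The map $X_V$ is affine, and we denote its linear part by $E_V$. These sequences are not formed until the end of the computation.

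**Algorithm 2**

*Step 1.* Given $u^0$, set each leaf $i$ at $b_i(u^0)$.

*Step 2.* For each inner node $V$, in order of increasing height, call relax$(V,b_V(u^0),z)$, where $z$ is the value of $u^0$ at the midpoint of $V$.

*Step 3.* Compute
$$\bar u=X_{[0,m]}(0),\qquad e_V=b_V(\bar u)-a_V,\qquad \tau_i=\sum_{V\supseteq i}b_i(E_Ve_V).$$

*Step 4.* Let $Q(u)=\sum_i\phi_i(b_i(u))$ be the sum of the current models. Return $u=\bar u+d^*$, where $d^*$ minimizes
$$
Q(\bar u+d)+\sum_{i=1}^m\Big(\nu\tau_i^Tb_i(d)+\frac\mu2\|b_i(d)\|^2\Big),\qquad d_0=d_m=0. \tag{4}
$$

To analyze the algorithm, define for sequences on $V$

$$
\langle u,v\rangle_V=\sum_{i\subseteq V}b_i(u)^Tb_i(v),\qquad
\mathcal A_V(u,v)=\sum_{i\subseteq V}b_i(u)^TA_i\,b_i(v),
$$

and let $|u|$ be the norm of the first form. Let $\mathcal H_V$ be the space of sequences that vanish at both ends of $V$, extended by zero outside $V$. We omit the subscript $V$ when the range of summation is clear. For an inner node, let $P_V\xi\in\mathcal H_V$ equal $E_{V'}(0,\xi)$ on $V'$ and $E_{V''}(\xi,0)$ on $V''$.

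**Lemma 2.1** *Let $V$ be a closed node of height $n$.*

(a) *We have $|E_Ve|=\|e\|_V$, $\ \mathcal A(E_Ve,E_Ve)=e^TA_Ve$, and $\nabla^2q_V=A_V-(\mu-(n+1)\nu)G_V$.*

(b) *With $u=X_V(b)$,*
$$q_V(b)=\sum_{i\subseteq V}\phi_i(b_i(u))+\frac\nu2\sum_{U\subseteq V}\|b_U(u)-a_U\|_U^2 .$$

(c) *If $U$ lies $j$ levels below $V$, its gap at $b_U(X_V(b))$ is at most $\|b-a_V\|_V+jr$.*

(d) *Every $d\in\mathcal H_V$ satisfies $\mathcal A(E_Ve,d)=0$ for all $e$. It is a sum of mutually $\mathcal A$-orthogonal terms $P_U\xi_U$, one for each inner node $U\subseteq V$, and*
$$\mathcal A(d,d)\ge\frac{\mu}{2h}|d|^2. \tag{5}$$

**Proof.** Parts (a) and (b) follow from (3) by induction on $n$.

For (c), both halves had gap less than $r$ when $V$ was closed. Changing the end values of $V$ by $e$ changes those of the halves by vectors $e'$ and $e''$ with $\|e'\|_{V'}^2+\|e''\|_{V''}^2=\|e\|_V^2$. This proves the case $j=1$, and we iterate.

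For (d), write $d=P_V\xi+d'+d''$, where $\xi$ is the midpoint value of $d$, $d'\in\mathcal H_{V'}$ and $d''\in\mathcal H_{V''}$. By induction, $d'$ and $d''$ are $\mathcal A$-orthogonal to both $E_Ve$ and $P_V\xi$. Also,
$$\mathcal A(E_Ve,P_V\xi)=\xi^T(B_V+C_VK_V)e=0.$$
This proves the orthogonality statements and, recursively, the decomposition.

Step (ii) was not applicable when $U$ was closed, so
$$\mathcal A(P_U\xi,P_U\xi)=\xi^TC_U\xi\ge\tfrac\mu2\xi^TD_U\xi=\tfrac\mu2|P_U\xi|^2.$$
Terms on the same level involve different leaves, and there are at most $h$ levels. Hence $|d|^2\le h\sum_U|P_U\xi_U|^2$, which gives (5). □

An *event* is a call of update or a move in step (ii) or (iii).

**Proposition 2.2** *Algorithm 2 terminates after at most*
$$W=\frac{200h^5\,(\Psi(u^0)-\inf\Psi)}{\mu R^2}$$
*events. It constructs at most $m+W$ models and uses $O(p^3(m+W))$ further operations.*

**Proof.** We first check that the models are used only where (2) holds. During a call of relax at a node $V$ of depth $j$, the gaps of the halves never exceed $(j+2)r$. They are initially zero if the call comes from Step 2. If it comes from update, the gap of $V$ was at most $(j+1)r$ by induction on the depth, and Lemma 2.1(c) applies. A move starts with both gaps below $r$ and adds at most $r$ to each. An update resets one gap and leaves the other unchanged.

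By Lemma 2.1(c), every leaf below $V$ therefore has gap at most $(h+1)r\le R$ along the sequences $X_{V'}(b',z)$ and $X_{V''}(z,b'')$. In particular, (2) applies whenever a leaf is updated. By Lemma 2.1(b), $S_V(b,z)$ is at least the sum of the $\Psi_i$, $i\subseteq V$, along a sequence with end values $b$. Completing that sequence by fixed values outside $V$ shows that $S_V(b,z)$ is bounded below throughout the call.

Next, if $V$ has height $n\le h$, Lemma 2.1(a) for its halves gives
$$\nabla_z^2S_V=C_V-(\mu-n\nu)D_V\preceq C_V-\tfrac{3\mu}4D_V .$$
A move in (ii) thus lowers $S_V$ by at least $\mu r^2/8$. A move in (iii) satisfies $\xi^T\nabla_zS_V\le-\xi^TC_V\xi$, so it lowers $S_V$ by at least $\frac12\xi^TC_V\xi\ge\mu r^2/4$. Both amounts are at least $\delta$.

We now prove two statements together, by induction on the height.

1. A call relax$(V,b,z)$ terminates, and the final $q_V(b)$ lies below the initial $S_V(b,z)$ by at least $\delta$ times the number of events within the call.
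2. A call update$(V,b)$ terminates and lowers $q_V(b)$ by at least $\delta$ times the number of its events, counting the call itself.

Update is called only with gap at least $r$. For a leaf, the old value of $q_i(b)$ is therefore at least $\Psi_i(b)+\delta$, and the new value is $\Psi_i(b)$. For an inner node, statement 1 follows from statement 2 for the halves, the decrease of the moves, and the lower bound on $S_V$. Statement 2 then follows from (3), because the old $q_V(b)$ exceeds the initial $S_V(b,z)$ by $\frac\nu2\|b-a_V\|_V^2\ge\delta$.

Applying statement 1 to the calls in Step 2 gives
$$\inf\Psi\le q_{[0,m]}(0)\le\Psi(u^0)-\delta\cdot(\text{number of events}).$$
This is the bound $W$.

Each pass through the loop of relax costs $O(p^3)$ operations apart from recursive calls, and there are at most $m+2W$ passes. Step 3 takes two passes down the tree. By (5), Step 4 is a positive definite block tridiagonal system. Together they cost $O(p^3m)$. □

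**Proposition 2.3** *The output $u$ of Algorithm 2 satisfies*
$$\|b_i(u)-a_i\|\le R\ \text{ for all } i,\qquad \max_j\|\nabla_{u_j}Q(u)\|\le2\mu R,\qquad \nabla^2Q\succeq-2\mu I .$$

**Proof.** For $d\in\mathcal H_{[0,m]}$ we have $\mathcal A(d,d)=d^T\nabla^2Q\,d+2\mu\|d\|^2$. The last assertion therefore follows from (5).

The root has $e_V=0$, so Lemma 2.1(c) gives $|E_Ve_V|\le hr$ for every $V$. Define
$$\Pi(u)=Q(u)+\frac\nu2\sum_V\|b_V(u)-a_V\|_V^2 .$$
The optimality condition for (4) is
$$\mathcal A(d^*,d)=-\nabla Q(\bar u)^Td-\nu\sum_V\langle E_Ve_V,d\rangle_V\qquad(d\in\mathcal H_{[0,m]}).$$
By Lemma 2.1(a), this can be written as
$$
\mathcal A(d^*,d)=-\nabla\Pi(\bar u)^Td-\nu\sum_{V\ \rm inner}\langle E_Ve_V,\ d-E_Vb_V(d)\rangle_V . \tag{6}
$$
Write $d^*=d^1+d^2$ according to the two terms on the right.

We first bound $d^1$. The sequence $P_V\xi$ changes end values only for nodes strictly below $V$. By Lemma 2.1(b), $\Pi(\bar u+P_V\xi)$ therefore differs from $S_V(a_V+e_V,z_V+K_Ve_V+\xi)$ by a quantity independent of $\xi$. If $V$ has height $n$, parts (a) and (d) of the lemma give
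$$
\nabla\Pi(\bar u)^TP_V\xi=\nabla_zS_V(a_V,z_V)^T\xi-(\mu-n\nu)\langle E_Ve_V,P_V\xi\rangle .
$$
By orthogonality, $d^1=\sum_VP_V\xi_V$ with
$$C_V\xi_V=-\nabla_zS_V(a_V,z_V)+g_V,\qquad\text{where } |g_V^T\xi|\le\mu hr\,|P_V\xi|\ \text{ for all }\xi.$$
Step (iii) was not applicable when $V$ was closed, so the first term contributes at most $r$ to $|P_V\xi_V|$. Since $C_V\succeq\frac\mu2D_V$, the second contributes at most $2hr$. A leaf lies in $h$ inner nodes, and hence $\|b_i(d^1)\|\le3h^2r$.

To bound $d^2$, let $d_V\in\mathcal H_V$ solve
$$\mathcal A(d_V,d)=-\nu\langle E_Ve_V,d\rangle\qquad(d\in\mathcal H_V).$$
By (5), $|d_V|\le(2h/\mu)\,\nu hr=hr/2$. For an arbitrary $d$, Lemma 2.1(d) gives
$$\mathcal A(d_V,d)=\mathcal A_V(d_V,\ d-E_Vb_V(d))=-\nu\langle E_Ve_V,\ d-E_Vb_V(d)\rangle_V .$$
Thus $d^2=\sum_Vd_V$, and $\|b_i(d^2)\|\le h^2r/2$.

It follows that $\|b_i(u)-a_i\|\le hr+\frac72h^2r\le R$. Finally, (4) gives
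$$\nabla Q(u)^Td=-\sum_i(\nu\tau_i+\mu b_i(d^*))^Tb_i(d).$$
Since $\|\tau_i\|\le h^2r$, each coefficient has norm at most $\frac14\mu hr+\frac72\mu h^2r\le\mu R$. Each $u_j$ occurs in two terms, which proves the gradient bound. □

For smooth chains, the length of the chain and the usual iteration bound therefore add, up to a logarithmic factor, instead of multiplying.

**Corollary 2.4** *Suppose that $\Psi$ is bounded below and each $\Psi_i$ has an $L$-Lipschitz Hessian. A point with $\max_j\|\nabla_{u_j}\Psi\|\le\varepsilon$ and $\nabla^2\Psi\succeq-\sqrt{L\varepsilon}\,I$ can be found with*
$$O\big(m+\sqrt L\,(\Psi(u^0)-\inf\Psi)\,\varepsilon^{-3/2}\log^5m\big)$$
*evaluations of single terms and their first two derivatives, and $O(p^3)$ times as many operations.*

**Proof.** Take $R=\frac15\sqrt{\varepsilon/L}$ and $\mu=LR$. As a model, use the second order Taylor polynomial plus $\frac{LR}6\|b-a\|^2$. Within distance $R$ of the center, its gradient and Hessian errors are at most $LR^2$ and $\frac43LR$. Proposition 2.3 then gives the bounds $4LR^2$ and $-5LR$, and Proposition 2.2 gives the count. □

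## 3 A trust region algorithm for DTOC problems

We now put (P) in the form (C), assuming (A1) and (A2). The construction depends on an integer $k\ge1$, which will be of order $\log(2/\varepsilon)$. We write $X\lesssim Y$ if $X\le Ck^{a}Y$, where the exponent $a$ is absolute and $C$ depends only on $M$. We often use the fact that
$$
\|B\|_\infty\le\sqrt{2l+1}\,\|B\|\qquad\text{if the blocks }B_{ij}\text{ vanish for }|i-j|>l. \tag{7}
$$

Since $\|J\|\le M+1$, we put $\beta=(M+1)^{-2}$ and define
$$
Z=I-\beta JJ^T,\qquad Y=\beta\sum_{l=0}^{k-1}Z^lJ,\qquad \lambda(w)=-Y\nabla F,\qquad \zeta=(1-\beta\sigma^2)^k .
$$
Then $Z$ is block tridiagonal, $\|Z\|\le1$, $\|Z^k\|\le\zeta$ and $YJ^T=I-Z^k$. Thus $\lambda(w)$ is a truncated least squares multiplier. Its block $\lambda_i$ depends only on the $w_j$ with $|j-i|\le k+1$. We call these variables the *window* of $i$.

Let $\theta(v)=\sqrt{1+\|v\|^2}-1$. Its derivatives of orders one to four are bounded by absolute constants. With $s_i(w)=\nabla\theta(c_i(w))$, direct calculation gives
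$$
\|s_i\|<1,\qquad \|c_i\|=\frac{\|s_i\|}{\sqrt{1-\|s_i\|^2}},\qquad \|\nabla^2\theta(c_i)-I\|\le\tfrac32\|s_i\|^2. \tag{8}
$$
Our merit function is
$$
\Psi(w)=\sum_{i=1}^{N-1}\psi_i(w),\qquad \psi_i=L_i+\lambda_i^Ts_i+\rho\,\theta(c_i),
$$
where $L_N$ is included in the last term.

The Hessian of $\Psi$ would involve third derivatives of the data. To avoid them, for a center $a$ in the window of $i$, let $\chi_{i,a}$ be $\psi_i$ with $\lambda_i$ replaced by its first order Taylor polynomial $\hat\lambda_i$ at $a$. Let $\chi^{(2)}_{i,a}$ be the second order Taylor polynomial of $\chi_{i,a}$ at $a$, and put
$$
\phi_{i,a}(w)=\chi^{(2)}_{i,a}(w)+\Lambda\,(R+\|s_i(a)\|)\,\|w-a\|^2. \tag{9}
$$
Here and below, $\|w-a\|$ involves only the variables of the window.

**Lemma 3.1** *There are positive $\rho\lesssim1$ and $\Lambda\lesssim1$ with the following properties.*

(a) *If $\sqrt{2k+1}\,\zeta\le\frac12$, then $\|s(w)\|_\infty\le\|\nabla\Psi(w)\|_\infty+\zeta$ for every $w$.*

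(b) *For $0<R\le1$, the function $\phi_{i,a}$ is a model of $\psi_i$ in the sense of (2). If $\|w-a\|\le R$, then*
$$
\|\nabla\phi_{i,a}(w)-\nabla\psi_i(w)\|\lesssim R\,(R+\|s_i(w)\|),\qquad
\|\nabla^2\phi_{i,a}-\nabla^2\chi_{i,a}(w)\|\lesssim R+\|s_i(w)\| .
$$

**Proof.** By (A1), the derivatives of $J$, $Z$ and $\nabla F$ are bounded and Lipschitz, with constants depending only on $M$. Since $\|Z\|\le1$, the derivative of $Z^l$ has norm $O(l)$ and Lipschitz constant $O(l^2)$. Only $O(k)$ blocks of $\nabla F$ enter $\lambda_i$. Consequently $\|\lambda_i\|$, $\|\lambda_i'\|$ and the Lipschitz constant of $\lambda_i'$ are all $\lesssim1$.

Let $\Theta$ be the block diagonal matrix with blocks $\nabla^2\theta(c_i)$. Then
$$
\nabla\Psi=(\nabla F+J^T\lambda)+J^T(\Theta-I)\lambda+(\lambda')^Ts+\rho J^Ts. \tag{10}
$$
Multiplication by $Y$ gives
$$
Y\nabla\Psi=-Z^k\lambda+(I-Z^k)(\Theta-I)\lambda+Y(\lambda')^Ts+\rho(I-Z^k)s .
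$$
Under the hypothesis of (a), (7) gives $\|Z^k\|_\infty\le\frac12$. Using (7) and (8) for the other terms, we obtain
$$
\frac\rho2\|s\|_\infty\le\Lambda_1\big(\|\nabla\Psi\|_\infty+\zeta+\|s\|_\infty\big),
$$
where $\Lambda_1\lesssim1$ does not depend on $\rho$. The choice $\rho=4\Lambda_1$ proves (a).

For (b), the Hessian of $\chi_{i,a}$ has Lipschitz constant $\lesssim1$ on the unit ball about $a$. Moreover, $\psi_i-\chi_{i,a}=(\lambda_i-\hat\lambda_i)^Ts_i$, and
$$
\|\lambda_i-\hat\lambda_i\|\lesssim\|w-a\|^2,\qquad \|\lambda_i'-\hat\lambda_i'\|\lesssim\|w-a\|,\qquad \|s_i'\|\lesssim1 .
$$
Hence $|\psi_i-\chi^{(2)}_{i,a}|\lesssim(R+\|s_i(a)\|)\|w-a\|^2$ for $\|w-a\|\le R$. This determines $\Lambda$ and proves (2). The same estimates, together with $\|s_i(a)\|\lesssim R+\|s_i(w)\|$, give the two error bounds. □

We can now state the algorithm. The factor $\Lambda_2=\Lambda_2(k)\lesssim1$ is fixed in the proof of Theorem 3.2.

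**Algorithm 3**

*Initialization.* Given $w^0$ and $\varepsilon\in(0,1]$, let $k$ be the least positive integer with $\zeta\le\varepsilon/\Lambda_2^2$. Set $\mu=R=\sqrt\varepsilon/\Lambda_2$.

(i). Group the $w_i$ into consecutive blocks $u_1,u_2,\dots$ of $2k+3$ stages. Add dummy variables so that the blocks have equal size and number $m-1$, where $m\le2N$ is a power of two.

(ii). Assign each $\psi_i$ to one pair of adjacent blocks that contains its window. This writes $\Psi$ in the form (C). As the model for a pair, use the sum of the corresponding functions (9).

(iii). Run Algorithm 2 from $w^0$. Return its output $w$ and the multiplier $\lambda(w)$.

The starting point need not be feasible. Put
$$\Gamma=N+F(w^0)+\sum_i\|c_i(w^0)\|.$$
For example, $w^0=0$ gives $\Gamma=O(N)$ if $\bar y_1$ and the values of the stage functions at the origin are uniformly bounded.

**Theorem 3.2** *Assume (A1) and (A2), and let $0<\varepsilon\le1$.*

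1. *Algorithm 3 returns an $\varepsilon$-solution $(w,\lambda)$.*

2. *It uses at most*
$$C\,\Gamma\,\varepsilon^{-3/2}\log^{a}(N/\varepsilon)$$
*stage evaluations, and at most $(n_x+n_y)^3$ times this number of operations. Here $a$ is an absolute constant and $C$ depends only on $M$ and $\sigma$.*

3. *Let $\|\partial T_i/\partial y_i\|\le\alpha$ everywhere, and put $\kappa=1+\alpha+\dots+\alpha^{N-2}$. The controls $x$ of any $\varepsilon$-solution satisfy*
$$\|\nabla f(x)\|_\infty\le C_1\varepsilon,\qquad \nabla^2f(x)\succeq-C_1\sqrt\varepsilon\,I,$$
*where $C_1$ depends only on $M$ and an upper bound for $\kappa$. It is independent of $N$ if $\alpha<1$. For any $\alpha$, the outputs $x^j$ for tolerances $\varepsilon_j\to0$ satisfy $\nabla f(x^j)\to0$, and $\nabla^2f$ is positive semidefinite at each of their limit points.*

4. *For each $\gamma>0$ there are $\varepsilon_0>0$ and $C_2$, depending only on $M$, $\sigma$ and $\gamma$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and that the returned pair satisfies $d^T\nabla^2\mathcal L\,d\ge\gamma\|d\|^2$ whenever $Jd=0$. Then Newton's method for $\nabla\mathcal L=0$, $c=0$, started at this pair, converges to a strict local minimizer of (P) and its multiplier. Its errors in $\|\cdot\|_\infty$ satisfy $e_0\le C_2\varepsilon$ and $e_{j+1}\le C_2e_j^2$, and each step costs $O(N(n_x+n_y)^3)$ operations.*

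**Proof.** *Part 1.* We require $\Lambda_2^2\ge2\sqrt{2k+1}$. Then $R\le1$, and Lemma 3.1(a) applies because $\zeta\le R^2$. None of the constants hidden in the estimates below depends on $\Lambda_2$.

By Proposition 2.3, the output $w$ is within distance $R$ of each center in use, and $\|\nabla Q(w)\|_\infty\le2R^2$. Each stage belongs to $O(k)$ windows. Lemma 3.1 therefore gives
$$
\|\nabla\Psi(w)\|_\infty\lesssim R^2+R\|s\|_\infty,\qquad \|s\|_\infty\le\|\nabla\Psi(w)\|_\infty+R^2 .
$$
Take $\Lambda_2$ large enough that the coefficient of $\|s\|_\infty$ in the first inequality is at most $\frac12$. Then $\|s\|_\infty\lesssim R^2$ and $\|\nabla\Psi\|_\infty\lesssim R^2$. Enlarging $\Lambda_2$ makes $\|s\|_\infty\le\frac12$. By (8) and (10),
$$
\|c(w)\|_\infty\lesssim R^2,\qquad \|\nabla\mathcal L(w,\lambda)\|_\infty\lesssim R^2. \tag{11}
$$

Now let $J(w)d=0$, and let $a$ be the center in use for $\psi_i$. Since $\hat\lambda_i$ is affine and $c_i'(w)d=0$,
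$$
d^T\nabla^2\chi_{i,a}(w)\,d=d^T\nabla^2L_i\,d+\big(\nabla^2\theta(c_i)\hat\lambda_i(w)+\rho s_i\big)^Tc_i''(w)[d,d],
$$
again with $L_N$ included in the last term. The vector in parentheses differs from $\lambda_i(w)$ by $\lesssim R^2$. Sum over $i$, using Lemma 3.1(b) and the fact that each error involves only one window. We find
$$|d^T(\nabla^2Q-\nabla^2\mathcal L)d|\lesssim R\|d\|^2 .$$
Since $\nabla^2Q\succeq-2RI$, it follows that $-d^T\nabla^2\mathcal L\,d\lesssim R\|d\|^2$. A final enlargement of $\Lambda_2$, still polynomial in $k$, turns this estimate and (11) into (1).

*Part 2.* The number $\zeta$ decreases geometrically in $k$, while $\Lambda_2$ grows polynomially. Hence $k=O(\log(2/\varepsilon))$, with a constant depending on $M$ and $\sigma$.

We have $\psi_i\ge-\|\lambda_i\|$ and $\theta(v)\le\|v\|$, so $\Psi(w^0)-\inf\Psi\lesssim\Gamma$. Proposition 2.2 gives
$$m+W\lesssim\Gamma\varepsilon^{-3/2}\log^5N .$$
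A model for a pair of blocks involves $O(k)$ stages, and it needs only their values and first two derivatives. The vector $\lambda_i$ is obtained from $O(k)$ products of a vector with a section of $J$ or $J^T$. Differentiating these products gives $\lambda_i'$ in $\lesssim(n_x+n_y)^3$ operations, and the rest of the model costs no more. Finally, $p=(2k+3)(n_x+n_y)$. This proves both counts.

*Part 3.* In this part the constants depend only on $M$ and $\kappa$. Split $J=(J_x,J_y)$. Then $J_y+I$ is block subdiagonal with blocks of norm at most $\alpha$. Thus $J_y^{-1}$ and its transpose are bounded by $\kappa$ in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

Let $\hat w$ be the feasible trajectory with controls $x$. The inequality $\|\hat y_{i+1}-y_{i+1}\|\le\alpha\|\hat y_i-y_i\|+\varepsilon$ gives $\|\hat w-w\|_\infty\le\kappa\varepsilon$. Compare
$$
\tilde\lambda=-J_y(\hat w)^{-T}\nabla_yF(\hat w),\qquad
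\lambda=J_y(w)^{-T}\big(\nabla_y\mathcal L(w,\lambda)-\nabla_yF(w)\big).
$$
In $\|\cdot\|_\infty$, both vectors are $O(1)$ and their difference is $O(\varepsilon)$.

Let $B(w)\xi=(\xi,-J_y^{-1}J_x\xi)$. The chain rule gives
$$
\nabla f(x)=\nabla_x\mathcal L(\hat w,\tilde\lambda),\qquad
\nabla^2f(x)=B(\hat w)^T\,\nabla^2\mathcal L(\hat w,\tilde\lambda)\,B(\hat w).
$$
Replacing $(\hat w,\tilde\lambda)$ by $(w,\lambda)$ changes the first expression by $O(\varepsilon)$ in $\|\cdot\|_\infty$, and the second by $O(\varepsilon)$ in $\|\cdot\|$. The map $B(w)$ is bounded and takes values in the null space of $J(w)$. The two estimates now follow from (1), and the statements about limits follow by continuity.

*Part 4.* We use a standard decay argument for band matrices [6]; see [19] for its use in optimal control. If $B$ is symmetric, block tridiagonal and invertible, with $\|B\|\le b$, then
$$B^{-1}=b^{-2}\sum_{l\ge0}(I-b^{-2}B^2)^lB .$$
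Applying (7) to each term bounds $\|B^{-1}\|_\infty$ in terms of $b$ and $\|B^{-1}\|$ alone. With $B=JJ^T$, the identity $\lambda=(JJ^T)^{-1}J(\nabla\mathcal L-\nabla F)$ bounds $\|\lambda\|_\infty$ in terms of $M$ and $\sigma$.

Let $\Phi=(\nabla\mathcal L,c)$. With the unknowns ordered by stages, $\Phi'$ is symmetric, block tridiagonal and bounded. Consider the system
$$\nabla^2\mathcal L\,d+J^Tv=r_1,\qquad Jd=r_2 .$$
Condition (A2) bounds the component of $d$ orthogonal to the null space of $J$. Multiplying the first equation by the other component and using the curvature bound $\gamma$ bounds that component. Condition (A2) then bounds $v$. Therefore $\|(\Phi')^{-1}\|$, and hence $\|(\Phi')^{-1}\|_\infty$, is at most a constant $b_0(M,\sigma,\gamma)$.

By (A1), $\Phi'$ is Lipschitz in $\|\cdot\|_\infty$ on the unit ball about $(w,\lambda)$, with a constant $l_0(M,\sigma)$. We apply the Newton–Kantorovich theorem [16, §12.6]. If $\|\Phi\|_\infty$ at the starting point is small enough in terms of $b_0$ and $l_0$, the Newton iterates remain within $2b_0\|\Phi\|_\infty$ of that point and converge to a zero, with $e_{j+1}\le b_0l_0e_j^2$.

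Along these iterates $J$ and $\nabla^2\mathcal L$ change by $O(\varepsilon)$ in $\|\cdot\|$. For small $\varepsilon_0$, the curvature on the null space therefore remains at least $\gamma/2$. So the limit is a strict local minimizer. Each Newton step is a linear-quadratic control problem with positive definite reduced Hessian, which the Riccati recursion solves at the stated cost. □

The tolerance in (1) is imposed at each stage, whereas the bounds quoted in Section 1 use the Euclidean norm of the whole gradient. The improvement persists in that norm. For $\Gamma=O(N)$, replacing $\varepsilon$ by $\varepsilon/\sqrt N$ gives work $N^{7/4}\varepsilon^{-3/2}$ up to logarithms, compared with $N^2\varepsilon^{-3/2}$.

We finally show that the evaluation bound cannot be substantially improved. The proof distributes the chain construction of Carmon, Duchi, Hinder and Sidford [2] over the stages. A *round* consists of simultaneous evaluations of any set of stages, each at one point.

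**Proposition 3.3** *There are absolute constants $M,\varepsilon_1,c_0>0$ with the following property. Let $N\ge2$ and $\varepsilon\le\varepsilon_1$, and let $n_x=n_y$ be sufficiently large in terms of $N$ and $\varepsilon$. For every deterministic algorithm there is a problem on which it needs at least $c_0N\varepsilon^{-3/2}$ rounds to return an $\varepsilon$-solution. The problem has known dynamics $T_i(y_i,x_i)=x_i$, satisfies (A1) and (A2) with $\sigma=1$, and has $\Gamma=O(N)$ at $w^0=0$.*

**Proof.** Let $\omega_1$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put $\omega_2(t)=\pi+2\arctan t$ and
$$\eta(t,t')=2\pi+\omega_1(-t)\,\omega_2(-t')-\omega_1(t)\,\omega_2(t').$$
Then $0\le\eta\le4\pi$, the derivatives of $\eta$ are bounded, and $\eta$ is constant for $|t|\le\frac12$. Both first partial derivatives are nonpositive, and $\partial\eta/\partial t'\le-1$ when $|t|\ge1$ and $|t'|\le1$.

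For $0<\tau\le1$, let $K=\lfloor\tau^{-3}\rfloor$ and $n=(N-1)K$. Given orthonormal vectors $v_1,\dots,v_n$, set $\bar y_1=0$, $L_N=0$ and
$$L_i(y_i,x_i)=\tau^3\sum_{j=(i-1)K+1}^{iK}\eta(t_{j-1},t_j).$$
Within $L_i$, we take $t_j=v_j^Tx_i/\tau$, except that the first argument of the first term is $v_{(i-1)K}^Ty_i/\tau$ for $i>1$ and is $1$ for $i=1$. The derivatives of $L_i$ of orders one, two and three are $O(\tau^2\sqrt K)$, $O(\tau)$ and $O(1)$. Thus (A1) holds with an absolute $M$. Also $L_i\le4\pi$, and $J_y=-I$ gives (A2).

Suppose that the controls satisfy $v_n^Tx_{N-1}=0$. Along the feasible trajectory, let $j\ge1$ be the first index with $|t_j|<1$. The derivative of $f$ in direction $v_j$ at the corresponding stage is at most $-\tau^2$. Choose $\tau^2=2C_1\varepsilon$, with $C_1$ from Theorem 3.2(3) for $\kappa=1$. Then these controls cannot belong to an $\varepsilon$-solution.

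It remains to choose the $v_j$. Once the points of round $j$ are known, take $v_j$ orthogonal to the earlier vectors and to all state and control arguments of rounds $1,\dots,j$. This is possible in sufficiently high dimension. Near these points, every term with index greater than $j$ is constant. The answers in round $j$ therefore depend only on $v_1,\dots,v_j$, and the construction is consistent.

If the algorithm stops after fewer than $n$ rounds, choose the remaining vectors orthogonal to its output as well. Then $v_n^Tx_{N-1}=0$, and the output is not an $\varepsilon$-solution. Since $n\ge c_0N\varepsilon^{-3/2}$, the proof is complete. □

In this example an evaluation of $f$ and its derivatives is one round containing every stage. A deterministic method that uses only such evaluations, as the algorithms of [12] and [15] do, thus needs $\Omega(N^2\varepsilon^{-3/2})$ stage evaluations in the worst case.

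## 4 Concluding remarks

Liao [12] showed that the calculations within a trust region iteration for (P) can be organized as passes of cost $O(N)$. Theorem 3.2 shows that the entire search for an approximate second order point can be nearly linear in $N$, provided that $M$, $\sigma$ and $\Gamma/N$ are independent of $N$.

Our hypotheses differ from those of [12, Theorem 3.1]. We need no compact level set, convexity or convergence of the iterates, but we do require global derivative bounds and Lipschitz second derivatives. Quadratic costs, for instance, must be modified outside a region of interest to satisfy (A1). Condition (A2) is used in parts 1 and 2 only at the returned point. For fine discretizations of a differential equation, $\sigma$ generally tends to zero with the mesh size, and our bound is then not uniform in $N$.

The lower bound uses stage dimensions that grow with $N$ and $1/\varepsilon$, so it does not settle the complexity for fixed $n_x$ and $n_y$. We have not optimized the logarithmic factors, and we have not studied rounding errors or tested the method numerically.
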